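\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}

\title{Fine-Grained Guidance Preserves Feasible Mass:\\
Sharp Guarantees for Constrained Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-Grained Guidance (FGG) imposes musical rules on a diffusion model by
projecting the predicted clean sample at every step. Its existing analysis
needs all of the data to obey the rules already. We remove this assumption and
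prove a guarantee for each individual piece: up to the error of the unguided
model, guidance never lowers the probability of a feasible piece. Hence, if a
fraction $\eta$ of the data is infeasible, the guided law lies at total
variation distance $\eta$ from the data, up to the same error. No feasible
sampler can come closer. The result covers every constraint on piano rolls,
finitely many DDPM steps, inexact projections, and networks that are accurate
only in mean square on the training distribution. We also bound the KL
divergence from the guided law to the noised data, with a leading constant that
is optimal among all samplers when the data are feasible. Finally, we show that
deterministic DDIM can lose almost all feasible mass, even with exact scores.
\end{abstract}

\section{Introduction}

Diffusion models \citep{ho} are often required to respect rules chosen after
training. In symbolic music, a composer may forbid the pitches outside a scale
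or prescribe the number of onsets on a beat. The FGG method of \citet{zhu}
enforces such rules by projecting the predicted piano roll at each denoising
step. Two difficulties arise in its analysis. (1) Infeasible data: real music
sometimes breaks the rule, so the projection alters even a perfect denoiser.
(2) Distribution shift: guided trajectories visit inputs on which the training
loss says little about the network.

The main guarantee of \citet[Proposition 1]{zhu} assumes a mean squared noise
prediction error of at most $\delta$ at all times. It asserts that
\begin{equation}\label{eq:source}
\max\{\KL(\tilde p_{t_0}\|p_{t_0}),\ \KL(\tilde p_{t_0}\|\hat p_{t_0})\}
\le\frac{\delta}{2}\int_{t_0}^T
\frac{\beta(t)\,dt}{\sqrt{1-e^{-\int_{t_0}^t\beta(u)du}}},
\end{equation}
where $\beta$ is the noise schedule and $p_{t_0},\hat p_{t_0},\tilde p_{t_0}$
are the true, unguided and guided laws at an early-stopping time. The proof
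uses that every data point is feasible. Moreover, \eqref{eq:source} needs
correction (Remark~\ref{rem:source}), because Girsanov's theorem turns the
training error into a bound on $\KL(p_{t_0}\|\tilde p_{t_0})$, the opposite
direction.

We address both difficulties by following one feasible piece at a time. The
contributions are the following.
\begin{itemize}
\item \textbf{Preservation}: There is a single measure, close to the data law,
that every safely guided sampler dominates on its feasible set
(Proposition~\ref{prop:main}). This measure does not depend on the constraint.
\item \textbf{Optimality}: For piano rolls, the guided law is within
$\eta+\varepsilon$ of the data, of the unguided model, and of the conditioned
data, where $\varepsilon$ is an error of the unguided model. The distance to
the data cannot be less than $\eta$ (Proposition~\ref{prop:tv}).
\item \textbf{Accuracy}: We prove KL bounds in both directions
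(Proposition~\ref{prop:kl}) and a matching lower bound for all samplers
(Proposition~\ref{prop:lower}). We also quantify how much infeasible mass
guidance converts into real pieces (Proposition~\ref{prop:repair}).
\item \textbf{Necessity}: Preservation fails without sampling noise, and it
fails for nonconvex projections (Proposition~\ref{prop:fail}).
\end{itemize}

\subsection{Related Work}

\paragraph{Projection of the Denoiser.}
Edits of the predicted clean sample appear in thresholding \citep{saharia},
null-space restoration \citep{ddnm} and loss-based guidance \citep{he}. Besides
\citet{zhu}, the closest analysis is that of \citet{zhou}, who obtains moment
bounds and Wasserstein convergence for projection onto a bounded convex set.
There too the set contains the support of the data. \citet{ppr} describe how
projection methods can miss the constrained distribution.

\paragraph{Zero-Shot Conditional Sampling.}
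\citet{liang} bound the KL bias of a guided sampler by its accumulated score
mismatch. For linear constraints, \citet{abc} control the mismatch by a
conditional mutual information. These bounds average over outputs, whereas ours
protects each output separately. \citet{gtx} target the conditional law by
learning an additional guidance function. \citet{cao} prove support guarantees
for guidance with exact scores, and identify distribution shift as the obstacle
to allowing mean square errors. We overcome this obstacle for the class of
projection-type rules.

\paragraph{Convergence of Diffusion Samplers.}
The standard analysis of unguided samplers uses Girsanov's theorem
\citep{chen,benton}. \citet{gmrr} sharpen its dependence on the score error
through an adjoint estimate. Our error term obeys an estimate of the same form,
so this sharper dependence survives guidance. Bounds in the KL direction of
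\eqref{eq:source} are given by \citet{yang} under a log-Sobolev inequality and
exponential moments of the score error. We assume neither.

\section{Background: Diffusion Sampling of Piano Rolls}

This section fixes the data model, the samplers and the measures of error.

\paragraph{Data and Constraints.}
A piano roll with $L$ time steps and $H$ pitches is a point of $\{0,1\}^d$,
where $d=LH$. Let $X\sim\mu$ denote the data, given any training condition such
as a chord sequence. Unless piano rolls are specified, $\mu$ may be any law on
$\R^d$ with bounded support. For a Borel set $\F$ of feasible pieces, put
$\eta=\mu(\F^c)$. We assume $\eta<1$ and write $\mu_\F=\mu(\cdot\mid\F)$.

\paragraph{Formulation of the Sampler.}
We use the stochastic localization coordinates of \citet{montanari}. Set
$s=\bar\alpha_t/(1-\bar\alpha_t)$ and
$Y_s=\sqrt{\bar\alpha_t}X_t/(1-\bar\alpha_t)$, where $X_t$ is the DDPM forward
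process. Then
\[
Y_s=sX+B_s,\qquad 0\le s\le S,
\]
for a Brownian motion $B$ independent of $X$. The endpoint $S$ corresponds to
the early-stopping time. Let $P$ be the law of this path and $P_x$ its law
given $X=x$. The symbol $\E$ refers to the joint law of $(X,Y)$, and $\E_x$ to
$P_x$. With the exact denoiser $m_s=\E[X\mid Y_s]$, the path solves
$dY_s=m_s\,ds+dW_s$ for a Brownian motion $W$.

The unguided sampler has path law $\hat P$ and solves
\begin{equation}\label{eq:sampler}
dY_s=\hat m_s\,ds+dW_s,\qquad Y_0=0 .
\end{equation}
Here $\hat m$ is a progressively measurable function of the path with
$|\hat m_s|\le C(1+\max_{u\le s}|Y_u|)$; no bound below depends on $C$. For any
such drift, the solution is unique in law and has density
\begin{equation}\label{eq:girsanov}
\exp\Big(\int_0^S\hat m_s\cdot dY_s-\frac12\int_0^S|\hat m_s|^2ds\Big)
\end{equation}
with respect to Wiener measure \citep[Sections 3.5 and 5.3]{ks}.

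For the reverse SDE, $\hat m_s$ is the network's predicted clean sample at
$(Y_s,s)$. Freezing this prediction between grid points $s_0<\dots<s_N=S$ gives
exactly DDPM with the posterior variance. In both cases we set $\hat m_s=0$
before the first level $s_0$. This starts the sampler from
$X_T\sim\mathcal N(0,(1-\bar\alpha_T)I)$, which is within $s_0\sqrt{d/8}$ of
$\mathcal N(0,I)$ in total variation.

\paragraph{Errors of the Unguided Model.}
The excess denoising loss of a piece $x$ is
\[
g(x)=\frac12\int_0^S\E_x\big[|\hat m_s-x|^2-|m_s-x|^2\big]ds .
\]
Fix a resolution $r>0$ and define
\[
\err=\int g\,d\mu=\frac12\int_0^S\E|\hat m_s-m_s|^2ds,\qquad
\Delta=\int g_+\,d\mu,\qquad
\tau=\Pr(|\hat m_S-X|\ge r).
\]
All three are computed on noised data and do not involve guidance. For a
positive $V\ge\E|X-\E X|^2$, such as $V=d/4$ for piano rolls, we also use
\[
\err_V=\frac12\int_0^S\min\{1,\sqrt{Vs}\}\,\E|\hat m_s-m_s|^2ds .
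\]

\begin{lemma}\label{lem:errors}
\textup{(i)} Every Borel set $A$ satisfies
$\int_Ag\,d\mu\le\err+\sqrt{2\err\mu(A)(1-\mu(A))}$. Moreover,
\[
\Delta\le\err+\min\{\sqrt{\err/2},\ \sqrt{\err_V}\}.
\]
\textup{(ii)} Let $\mu$ be a law on piano rolls with Shannon entropy
$\mathrm{Ent}(\mu)$. Suppose that the noise prediction is within $\delta$ of
the optimal one in mean square at every level used. Let
$s_{k+1}\le(1+\rho)s_k$ for DDPM, and $\rho=0$ for the SDE. With
$\iota=s_0d/2+\rho\,\mathrm{Ent}(\mu)$ and $r=1/2$,
\[
\err\le\iota+\frac{(1+\rho)\delta}{2}\log\frac S{s_0},\qquad
\err_V\le\iota+(1+\rho)\delta\Big(1+\frac12\log_+(VS)\Big),\qquad
\tau\le\frac{4\delta}{S}+4de^{-S/8}.
\]
\end{lemma}

Appendix~\ref{app:errors} contains the proof. Part (i) adapts the variance
argument of \citet{gmrr}. The discretization estimate in part (ii) is of a
known type; see \citet{ab} and \citet{wainwright}.

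\section{Methodology: Mass-Preserving Guidance}

We first isolate the property of FGG that the analysis needs, and then derive
its consequences.

\subsection{Safe Rules in the Sampling Process}

\begin{definition}
Let $0<\theta\le1$. A jointly measurable family of maps $G_s:\R^d\to\R^d$ is a
\emph{$\theta$-safe rule} for $\F$ if
\begin{equation}\label{eq:safe}
|G_s(z)-x|^2\le|z-x|^2-\theta|G_s(z)-z|^2
\qquad\text{for all }s\in[0,S],\ z\in\R^d,\ x\in\F .
\end{equation}
The guided sampler runs \eqref{eq:sampler} with drift
$\tilde m_s=G_s(\hat m_s)$ and returns $\tilde X=\tilde m_S$. Its path law is
$\tilde P$.
\end{definition}

Condition \eqref{eq:safe} is known in optimization as strong
quasi-nonexpansiveness \citep{cegielski}. Projection onto a closed convex set
containing $\F$ is $1$-safe. This includes the harmonic control of FGG, which
projects onto $\{z:z_i\le1/2\text{ for }i\in w\}$ for a set $w$ of forbidden
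positions. Any constraint on piano rolls can be treated through its convex
hull, which contains no further binary points.

Exact projection is not required. A composition of $J$ projections onto closed
convex supersets of $\F$ is $1/J$-safe: add the $J$ inequalities and apply
Cauchy--Schwarz. Thus harmonic control may be followed by projections onto
linear constraints on onset counts. A gradient step $z-\nabla f(z)/\ell$ is
$1$-safe if $f$ is convex, $\ell$-smooth and minimal on $\F$.

\subsection{Preservation of Feasible Pieces}

The next proposition is our main result, and is proved in
Appendix~\ref{app:main}. We write $A^r$ for the open $r$-neighborhood of $A$.

\begin{proposition}\label{prop:main}
Fix $\mu$, $\hat m$, $r$ and $\theta$, and put
\[
\gamma=(1+1/\theta)\tau+2\sqrt{\tau\err},\qquad\varepsilon=\Delta+\gamma .
\]
There is a function $b\ge0$ with $\int b\,d\mu\le\gamma$ such that
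$\omega=(e^{-g_+}-b)_+$ has the following property. For every feasible set
$\F$, every $\theta$-safe rule for $\F$, and every Borel set $A\subseteq\F$,
\begin{equation}\label{eq:main}
\tilde P(\tilde X\in A^r)\ \ge\ \int_A\omega\,d\mu .
\end{equation}
Furthermore,
\begin{equation}\label{eq:omega}
\int(1-\omega)\,d\mu\le\varepsilon,\qquad
\Big(\int_A\omega\,d\mu\Big)^{1/2}\ge\sqrt{\mu(A)}-\sqrt{\err/2}-\sqrt\gamma .
\end{equation}
\end{proposition}

The function $\omega$ is the same for all constraints, so the loss does not
grow as the constraint becomes harder to satisfy. By the second bound in
\eqref{eq:omega}, a rare feasible style keeps almost all of its probability as
soon as $\mu(A)\gg\err+\gamma$.

The idea comes from the variational bound \citep{kingma}, which bounds the
log-probability of a piece from below by its negative denoising loss. For the
exact denoiser this bound is an equality \citep{kong}, and a safe rule can only
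reduce the loss of a feasible piece. To handle early stopping we prove the
stronger inequality $\E_x(d\hat P/d\tilde P)^\theta\le1$. For $\theta=1$ it is
a path-space form of the characteristic inequality of reverse information
projections \citep{larsson}.

For piano rolls, let $\tilde\mu$ be the law of the point of $\F$ nearest to
$\tilde X$, with ties broken in a fixed way. For harmonic control this is the
usual thresholding. Let $\hat\mu$ be the law of the rounded unguided output.

\begin{proposition}\label{prop:tv}
Let $\mu$ be a law on $\{0,1\}^d$, let $\F\subseteq\{0,1\}^d$, and take
$r=1/2$. Every $\theta$-safe rule satisfies
$\tilde\mu(x)\ge\omega(x)\mu(x)$ for all $x\in\F$, and
\[
\eta\le\TV(\tilde\mu,\mu)\le\eta+\varepsilon,\qquad
\TV(\tilde\mu,\hat\mu)\le\eta+\varepsilon,\qquad
\TV(\tilde\mu,\mu_\F)\le\eta+\varepsilon .
\]
\end{proposition}

The proof is also in Appendix~\ref{app:main}. The first two comparisons are
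those sought in \eqref{eq:source}, now without any feasibility assumption. The
lower bound $\eta$ holds for every law on $\F$, so FGG is optimal to within
$\varepsilon$ for each data law and each constraint. With exact scores,
Lemma~\ref{lem:errors} gives $\varepsilon\to0$ as $s_0,\rho\to0$ and
$S\to\infty$. Every limit of $\tilde\mu$ then has the form
\[
(1-\eta)\mu_\F+\eta\,\nu\qquad\text{for some law $\nu$ on }\F .
\]
In other words, only the infeasible mass is redistributed.

\subsection{KL Bounds in Both Directions}

Let $p_S$ and $\tilde p_S$ be the laws of $Y_S$ under $P$ and $\tilde P$, and
let $q_S$ be its law when $X\sim\mu_\F$. Up to a common rescaling, the first
two are $p_{t_0}$ and $\tilde p_{t_0}$.

\begin{proposition}\label{prop:kl}
Every safe rule satisfies
\begin{equation}\label{eq:forward}
\KL(q_S\|\tilde p_S)\le\Lambda:=
\log\frac1{1-\eta}+\frac{\err+\sqrt{2\eta\err}}{1-\eta}.
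\end{equation}
Suppose also that $\F$ and the ranges of all $G_s$ lie in a closed convex set
of diameter $D$. With $v=D^2S/2$,
\begin{equation}\label{eq:reverse}
\KL(\tilde p_S\|p_S)\le\log\frac1{1-\eta}+\big(v+\log(v+2)+2\big)\Lambda .
\end{equation}
\end{proposition}

See Appendix~\ref{app:kl} for the proof. FGG meets the second hypothesis with
$D^2\le d$ once its predictions are also clipped to $[0,1]^d$. For feasible
data we have $\Lambda=\err$, and \eqref{eq:reverse} is a bound in the direction
of \eqref{eq:source} that is linear in the mean square error. Comparisons of
the two KL directions are classical for bounded likelihood ratios
\citep{sason}. Here the ratio is unbounded, and we use a bound on the quadratic
variation of its logarithm. Note that Pinsker's inequality turns
\eqref{eq:forward} into a total variation bound of order $\sqrt\eta$, whereas
Proposition~\ref{prop:tv} gives $\eta$.

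\subsection{Replacement of Infeasible Pieces}

Deleting wrong notes after sampling also preserves feasible mass, but the
edited piece need not belong to the support of the data. \citet{zhu} observe
empirically that guidance tends to substitute suitable notes. We quantify this
effect for the exact denoiser. Let $z_w$ denote $z$ with all entries outside
$w$ set to zero.

\begin{proposition}\label{prop:repair}
Let $\mu$ be a law on $\{0,1\}^d$ whose support has diameter $D>0$. Let
$\F=\{x\in\{0,1\}^d:x_w=0\}$ with $w\neq\emptyset$, and put
$\kappa=1/(|w|D^2)$. For $\lambda\ge0$, run
\[
dY_s=\big(m_s-\lambda(m_s)_w\big)ds+dW_s,\qquad Y_0=0,\quad s\ge0 .
\]
For $x\in\F\cap\operatorname{supp}\mu$, let $\mu_\lambda(x)$ be the probability
that $m_s\to x$. Then $\mu_\lambda(x)\ge\mu(x)$ and
\begin{equation}\label{eq:repair}
\sum_x\mu_\lambda(x)\ge(1-\eta)^{(1-2\lambda\kappa)_+}.
\end{equation}
Equality holds in \eqref{eq:repair} when $|w|=1$ and $\mu$ is supported on the
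all-zero and all-one rolls. If $2\lambda\kappa>1$, then
\[
\KL(\mu_\lambda\|\mu_\F)\le\frac1{2\lambda\kappa-1}\log\frac1{1-\eta}.
\]
\end{proposition}

The proof in Appendix~\ref{app:repair} tracks posterior probabilities along the
guided path, as \citet{lijiao} do for classifier-based guidance. The case
$\lambda=1$ is a projection. In the equality example it gives
$\mu_1(0)=(1-\eta)^{1-2/d}$ for $d\ge2$, which tends to $\mu(0)$ as $d$ grows.
Hence neither the pointwise bound nor the distance $\eta$ to $\mu_\F$ in
Proposition~\ref{prop:tv} can be improved uniformly in $d$.

\section{Challenges for Stronger Guarantees}

Could another sampler avoid the factor $v$ in \eqref{eq:reverse}? Could
preservation hold without noise, or without convexity? The answer to each
question is no.

\begin{proposition}\label{prop:lower}
Let $n\ge2$ and $k\ge1$ be integers, $D^2=2k$ and $v=D^2S/2$. There are laws
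$\mu^1,\dots,\mu^n$ on piano rolls, supported in a common convex set of
diameter $D$, and one denoiser that has $\err\le1/(n-1)$ for each of them, such
that every law $\nu$ satisfies
\[
\max_j\KL(\nu\|p^j_S)\ge
\frac1n\Big[\Big(1-\frac1n\Big)v-\sqrt{2v\log n}-\log n-2\Big].
\]
Here $p^j_S$ is the law of $Y_S$ for data $\mu^j$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. A sampler that sees only the denoiser
and the convex set has the same output law for all $j$. When $n\to\infty$ and
$v/\log n\to\infty$, both this lower bound and \eqref{eq:reverse} with
$\err=1/(n-1)$ equal $(1+o(1))v/n$. Projection is therefore minimax optimal in
this regime, including the constant.

\begin{remark}\label{rem:source}
The case $n=2$ contradicts the first inequality in \eqref{eq:source}, even for
feasible data: its left side diverges as $t_0\to0$ while its right side stays
bounded. The second inequality fails for infeasible data with $\delta=0$.
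Details are in Appendix~\ref{app:lower}.
\end{remark}

\begin{proposition}\label{prop:fail}
The following hold with the exact denoiser, in continuous time and with
$S\to\infty$.

\textup{(a)} For every $a\in(0,1/4)$ there are a law $\mu$ on piano rolls and a
polyhedron $K\ni0$ with $\mu(K^c)\le a$ and $\mu(0)\ge1-2a$, such that
deterministic DDIM \citep{ddim} with projection onto $K$ returns $0$ with
probability at most $2a$.

\textup{(b)} Let $\mu$ have independent $\mathrm{Bernoulli}(1/4)$ entries. The
reverse SDE with nearest-point projection onto the nonconvex set $\{0,1\}^d$
returns independent $\mathrm{Bernoulli}(1/6)$ entries.
\end{proposition}

The proof is in Appendix~\ref{app:fail}. In (a), DDPM has total variation error
at most $a$, while DDIM with the same rule has error at least $1-4a$. In (b),
the error tends to $1$ with $d$, although all data are feasible.

\section{Limitations and Future Work}

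Our results are theoretical, and we report no experiments.
Proposition~\ref{prop:main} does not say where the infeasible mass goes, and it
gives no information about constraints of probability zero.
Proposition~\ref{prop:repair} addresses the first point only for exact scores.
Projecting onto the convex hull of a general constraint, or rounding to it, can
be computationally hard. Finally, we do not treat samplers whose noise level
lies strictly between those of DDIM and DDPM.

\section{Conclusion}

Safe guidance of DDPM keeps the probability of every feasible piece, up to an
error determined by the unguided model. This makes FGG optimal in total
variation without assuming that the data follow the rule. For feasible data and
bounded projections, its KL divergence to the noised data also has the best
possible leading constant.

\section*{Impact Statement}

This work analyzes existing sampling methods. It introduces no new model or
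dataset.

\appendix
\section{Proofs and calculation details}

We use two identities throughout. First, the posterior
$\pi_s(dx)\propto e^{x\cdot Y_s-s|x|^2/2}\mu(dx)$ has mean $m_s$. Under any of
our path laws, It\^o's formula gives
\begin{equation}\label{eq:filter}
d\pi_s(A)=\Big(\int_A(x-m_s)\,\pi_s(dx)\Big)\cdot(dY_s-m_s\,ds).
\end{equation}
Second, let $P^1,P^2$ have drifts $f^1,f^2$. Substituting $dY=x\,ds+dB$ into
\eqref{eq:girsanov} shows that, under $P_x$,
\begin{equation}\label{eq:ratio}
\log\frac{dP^1}{dP^2}=\int_0^S(f^1_s-f^2_s)\cdot dB_s
-\frac12\int_0^S\big(|f^1_s-x|^2-|f^2_s-x|^2\big)ds .
\end{equation}
The guided drift inherits linear growth from \eqref{eq:safe}. Hence all our
path laws on $[0,S]$ are equivalent, and the stochastic integral in
\eqref{eq:ratio} has mean zero.

\subsection{Proof of Lemma \ref{lem:errors}}\label{app:errors}

\begin{proof}
(i) Put $e_s=\hat m_s-m_s$ and $c_s=\int_A(x-m_s)\,\pi_s(dx)$. We have
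$|\hat m_s-X|^2-|m_s-X|^2=|e_s|^2-2e_s\cdot(X-m_s)$. Conditioning on the path
up to time $s$ gives
\begin{equation}\label{eq:adjoint}
\int_Ag\,d\mu\le\err+\int_0^S\sqrt{\E|e_s|^2\;\E|c_s|^2}\,ds .
\end{equation}
By \eqref{eq:filter} and the It\^o isometry,
$\int_0^S\E|c_s|^2ds=\operatorname{Var}\pi_S(A)\le\mu(A)(1-\mu(A))\le1/4$.
Cauchy--Schwarz now proves the first claim. The choice $A=\{g>0\}$ gives
$\Delta\le\err+\sqrt{\err/2}$.

The vector $c_s$ is the posterior covariance of $\one_A(X)$ and $X$, so
$\E|c_s|^2\le V/4$. For $\zeta(s)=\min\{1,\sqrt{Vs}\}$ it follows that
\[
\int_0^S\frac{\E|c_s|^2}{\zeta(s)}ds\le
\frac14+\frac V4\int_0^{1/V}\big((Vs)^{-1/2}-1\big)ds=\frac12 .
\]
Cauchy--Schwarz with weight $\zeta$ in \eqref{eq:adjoint} gives
$\Delta\le\err+\sqrt{\err_V}$.

(ii) At level $s$, the squared error in the noise is $s$ times the squared
error in the predicted clean sample. Let $M(s)=\E|X-m_s|^2$, which is
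nonincreasing. Since $m_s$ is a martingale, for $s\in[s_k,s_{k+1})$ we have
\[
\E|e_s|^2\le\frac{\delta}{s_k}+M(s_k)-M(s)
\le\frac{(1+\rho)\delta}{s}+M(s_k)-M(s_{k+1}).
\]
For the SDE the bound is simply $\delta/s$. Summation by parts and the identity
$\int_0^SM(s)ds=2I(X;Y_S)$ \citep{gsv} give
\[
\sum_k(s_{k+1}-s_k)\big(M(s_k)-M(s_{k+1})\big)
\le\rho\sum_ks_k\big(M(s_k)-M(s_{k+1})\big)
\le\rho\int_0^SM(s)ds\le2\rho\,\mathrm{Ent}(\mu).
\]
For $s<s_0$ we have $\E|e_s|^2\le d$. Integrating these bounds, with and
without the weight $\zeta\le1$, proves the estimates for $\err$ and $\err_V$.
Finally, rounding $Y_S/S$ gets each entry wrong with probability at most
$e^{-S/8}$. Thus $\E|\hat m_S-X|^2\le\delta/S+de^{-S/8}$, and Markov's
inequality bounds $\tau$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:main} and \ref{prop:tv}}
\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:main}]
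Let $\hat L=d\hat P/dP$, $\tilde L=d\tilde P/dP$ and $R=\hat L/\tilde L$. By
\eqref{eq:ratio}, $\E_x[-\log\hat L]=g(x)$. Since $\E\hat L=1$,
\begin{equation}\label{eq:energy}
\E[\hat L-1-\log\hat L]=\err .
\end{equation}
Put $a=\theta/(1+\theta)\le1/2$ and $\Gamma=\{|\hat m_S-X|<r\}$, and define
\[
b(x)=a^{-1}\E_x[\one_{\Gamma^c}\hat L^a].
\]
This function depends neither on $\F$ nor on the rule. For $t>0$ we have
$(t^a-1)/a\le2(\sqrt t-1)$ and $(\sqrt t-1)^2\le t-1-\log t$. Cauchy--Schwarz
and \eqref{eq:energy} therefore give
\[
\int b\,d\mu\le\frac\tau a+2\E\big[\one_{\Gamma^c}(\hat L^{1/2}-1)\big]
\le\frac\tau a+2\sqrt{\tau\err}=\gamma .
\]

\emph{Step 1: the effect of guidance.} Fix $x\in\F$ and let
$u_s=\hat m_s-\tilde m_s$. By \eqref{eq:ratio} and \eqref{eq:safe}, under
$P_x$,
\[
R^\theta\le\exp\Big(\theta\int_0^Su_s\cdot dB_s
-\frac{\theta^2}2\int_0^S|u_s|^2ds\Big).
\]
The right side is the terminal value of a positive local martingale started at
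$1$. Hence
\begin{equation}\label{eq:super}
\E_xR^\theta\le1 .
\end{equation}

\emph{Step 2: domination.} Write $\hat L^a=\tilde L^aR^a$ and note that
$a/(1-a)=\theta$. H\"older's inequality and \eqref{eq:super} give
\[
\E_x[\one_\Gamma\hat L^a]\le
\big(\E_x[\one_\Gamma\tilde L]\big)^a\big(\E_xR^\theta\big)^{1-a}
\le\big(\E_x[\one_\Gamma\tilde L]\big)^a .
\]
By Jensen's inequality, the left side is at least $e^{-ag_+(x)}-ab(x)$. The map
$t\mapsto t^{1/a}$ is $1/a$-Lipschitz on $[0,1]$, so
$\E_x[\one_\Gamma\tilde L]\ge\omega(x)$.

On the event $\Gamma\cap\{X\in A\}$, condition \eqref{eq:safe} gives
$|G_S(\hat m_S)-X|<r$, and thus $\tilde X\in A^r$. Therefore
\[
\tilde P(\tilde X\in A^r)=\E[\tilde L\one\{\tilde X\in A^r\}]
\ge\int_A\E_x[\one_\Gamma\tilde L]\,\mu(dx)\ge\int_A\omega\,d\mu .
\]

\emph{Step 3: the size of $\omega$.} The inequality $1-\omega\le g_++b$ proves
the first bound in \eqref{eq:omega}. For the second, consider the convex
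nonnegative function $\psi(z)=e^{-z}-1+z$. Comparing derivatives shows that
$2(1-e^{-z/2})^2\le\psi(z)$ for $z\ge0$. By Jensen's inequality and
\eqref{eq:energy},
\[
2\int(1-e^{-g_+/2})^2d\mu\le\int\psi(g)\,d\mu\le\E\psi(-\log\hat L)=\err .
\]
Since $0\le1-\sqrt\omega\le(1-e^{-g_+/2})+\sqrt b$, we obtain
$\|1-\sqrt\omega\|_{L^2(\mu)}\le\sqrt{\err/2}+\sqrt\gamma$. The triangle
inequality in $L^2(\mu|_A)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
If $x\in\F$ and $|\tilde X-x|<1/2$, then $x$ is the unique nearest point of
$\F$. So \eqref{eq:main} with $A=\{x\}$ gives
$\tilde\mu(x)\ge\omega(x)\mu(x)$. The identity map is $\theta$-safe for the
whole cube, so $\hat\mu$ satisfies the same bound. Since $\omega\le1$, so do
$\mu$ and $\mu_\F$ on $\F$. The four laws thus dominate a common measure of
mass $\int_\F\omega\,d\mu\ge1-\eta-\varepsilon$, which proves the upper bounds.
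The event $\F^c$ proves the lower bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kl}}\label{app:kl}

\begin{proof}
Let $Q=\int P_x\,\mu_\F(dx)$, so that $(1-\eta)Q\le P$. Then
\[
\KL(Q\|\tilde P)=\KL(Q\|P)+\int g\,d\mu_\F+\int\E_x[\log R]\,\mu_\F(dx).
\]
The first term is at most $-\log(1-\eta)$. The second is bounded by
Lemma~\ref{lem:errors}(i) with $A=\F$. The third is nonpositive by
\eqref{eq:super} and Jensen's inequality. Hence $\KL(Q\|\tilde P)\le\Lambda$,
and \eqref{eq:forward} follows by data processing.

The drift of $Q$ is the posterior mean $m^\F_s$ for the prior $\mu_\F$. It lies
in the given convex set, so
$U=\frac12\int_0^S|\tilde m_s-m^\F_s|^2ds\le v$. Let $Z=d\tilde P/dQ$ and
$\phi(z)=z-1-\log z\ge0$. Girsanov's theorem gives
\[
\KL(Q\|\tilde P)=\E_QU=\E_Q\phi(Z),\qquad\KL(\tilde P\|Q)=\E_Q[ZU].
\]
For $c\in(0,1)$, the inequality $\log(cz)\le cz-1$ reads
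$(1-c)z\le\phi(z)+\log(1/c)$. Multiplying by $U$ and taking expectations yields
\[
\KL(\tilde P\|Q)\le\frac{v+\log(1/c)}{1-c}\,\KL(Q\|\tilde P).
\]
For $c=1/(v+2)$ the factor is at most $v+\log(v+2)+2$, because
$\log(v+2)\le v+1$. Data processing and $p_S\ge(1-\eta)q_S$ give
\eqref{eq:reverse}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:repair}}\label{app:repair}

\begin{proof}
Write $\tilde\E$ for expectation under the guided dynamics. For
$x\in\F\cap\operatorname{supp}\mu$, equation \eqref{eq:filter} and $x_w=0$ give
\[
d\pi_s(x)=\pi_s(x)\big(\lambda|(m_s)_w|^2ds+(x-m_s)\cdot dW_s\big).
\]
So $\pi_s(x)$ is a bounded submartingale, and it converges. It\^o's formula for
its square gives $\tilde\E\int_0^\infty\pi_s(x)^2|x-m_s|^2ds\le1$. Since $x$ is
a vertex of the cube, $\sqrt d\,|x-m_s|\ge\|x-m_s\|_1\ge1-\pi_s(x)$. The limit
is therefore $0$ or $1$, and it is $1$ exactly when $m_s\to x$. Hence
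$\mu_\lambda(x)=\tilde\E\pi_\infty(x)\ge\mu(x)$.

Put $F_s=\pi_s(\F)$ and $h_s=m^\F_s-m_s$. Summing over $x$ gives
\[
dF_s=F_s\big(\lambda|(m_s)_w|^2ds+h_s\cdot dW_s\big).
\]
Every infeasible roll has a note in $w$, so $|(m_s)_w|^2\ge(1-F_s)^2/|w|$. Also
$|h_s|\le D(1-F_s)$. Thus $|(m_s)_w|^2\ge\kappa|h_s|^2$. For
$\vartheta\in(0,1]$, the drift of $F_s^\vartheta$ is
\[
\vartheta F_s^\vartheta
\Big(\lambda|(m_s)_w|^2-\frac{1-\vartheta}{2}|h_s|^2\Big),
\]
which is nonnegative if $\vartheta\ge1-2\lambda\kappa$. As
$F_\infty\in\{0,1\}$, we get
$\sum_x\mu_\lambda(x)=\tilde\E F_\infty^\vartheta\ge(1-\eta)^\vartheta$.
Optimizing over $\vartheta$ proves \eqref{eq:repair}. In the two-point example,
$|(m_s)_w|^2=\kappa|h_s|^2$. If $2\lambda\kappa<1$, then
$F_s^{1-2\lambda\kappa}$ is a bounded martingale and equality follows.
Otherwise both sides equal $1$.

Now let $2\lambda\kappa>1$. The process $\log F_s\le0$ has drift at least
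$(\lambda\kappa-\frac12)|h_s|^2$, so
\[
\frac12\tilde\E\int_0^\infty|h_s|^2ds
\le\frac1{2\lambda\kappa-1}\log\frac1{1-\eta}.
\]
Compare the guided process with the diffusion of drift
$m^\F_s-\lambda(m_s)_w$. For that diffusion, $\pi_s(\cdot\mid\F)$ is a
martingale with mean $\mu_\F$. This follows from \eqref{eq:filter} for the
prior $\mu_\F$, since $(x-m^\F_s)_w=0$ on $\F$. Girsanov's theorem and data
processing through the kernel $\pi_S(\cdot\mid\F)$ give
\[
\KL\big(\tilde\E\pi_S(\cdot\mid\F)\,\big\|\,\mu_\F\big)
\le\frac12\tilde\E\int_0^S|h_s|^2ds .
\]
By \eqref{eq:repair} we have $F_\infty=1$ almost surely, so the first argument
tends to $\mu_\lambda$ as $S\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower} and details of Remark
\ref{rem:source}}\label{app:lower}

\begin{proof}
Let $x_1,\dots,x_n$ be the indicators of disjoint blocks of $k$ positions.
Their convex hull has diameter $D$, and $v=kS$. Let $\hat m$ be the exact
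denoiser for the uniform law on all $n$ points, and let $\mu^j$ be uniform on
the points other than $x_j$. The path law $P^j$ of $\mu^j$ satisfies
$P^j\le\frac n{n-1}\hat P$. Hence $\err=\KL(P^j\|\hat P)\le1/(n-1)$.

For every $\nu$, nonnegativity of the KL divergence to the normalized geometric
mean gives
\[
\frac1n\sum_j\KL(\nu\|p^j_S)\ge-\log I,\qquad
I=\int\prod_j(p^j_S)^{1/n}dy .
\]
Let $\varphi_j$ be the density of $\mathcal N(Sx_j,SI_d)$, let $\bar p$ be
their average, and put $\pi_j=\varphi_j/(n\bar p)$. Then
$p^j_S=\frac n{n-1}\bar p\,(1-\pi_j)$. By symmetry,
\[
I=\frac n{n-1}\E_{\varphi_1}\prod_j(1-\pi_j)^{1/n}
\le\frac n{n-1}\E_{\varphi_1}(1-\pi_1)^{1/n}
\le\frac n{n-1}\E_{\varphi_1}
\Big(\sum_{j\ge2}\frac{\varphi_j}{\varphi_1}\Big)^{1/n}.
\]
Under $\varphi_1$ we have $\log(\varphi_j/\varphi_1)=-v+\sqrt v(\xi_j-\xi_1)$
for independent standard normals $\xi_j$. The function
$\Xi=\max_{j\ge2}\xi_j-\xi_1$ is $\sqrt2$-Lipschitz and has mean at most
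$\sqrt{2\log n}$. Gaussian concentration gives
$\log\E e^{t\Xi}\le t\sqrt{2\log n}+t^2$ for $t\ge0$. With $t=\sqrt v/n$,
\[
\log I\le\log\frac n{n-1}+\frac{\log n-v+\sqrt{2v\log n}}{n}+\frac v{n^2}.
\]
The claim follows from $n\log\frac n{n-1}\le2$.
\end{proof}

For Remark~\ref{rem:source}, take $n=2$, $k=1$ and data concentrated at $x_1$,
with neither position forbidden. The noise prediction error at level $s$ is
\[
2s\,\E\pi_2^2\le2s\,\E\sqrt{\varphi_2/\varphi_1}=2se^{-s/4}<3,
\]
so the hypothesis of \eqref{eq:source} holds with $\delta=3$. For fixed $T$,
the right side of \eqref{eq:source} is at most
$\frac\delta2(\int_0^T\beta+2\log2)$. From any starting point at the fixed
level $s_0$, the sampler is a mixture, with positive weights, of Brownian
motions with drifts $x_1$ and $x_2$. As $S\to\infty$, the event $\{y_2>y_1\}$
thus keeps positive probability under $\tilde p_S$, while its probability under
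$p_S$ vanishes. Hence $\KL(\tilde p_S\|p_S)\to\infty$. For the second
inequality, take one forbidden note that the data always play, and the exact
denoiser. The guided and unguided drifts are $1/2$ and $1$, so the two laws
differ although $\delta=0$.

\subsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

\begin{proof}
(a) Put $u=\sqrt s$ and $Z=Y_s/\sqrt s$. A deterministic DDIM step adds to $Z$
the increment of $u$ times the predicted clean sample. Writing $m(y,s)$ for the
exact denoiser and $\Pi_K$ for the projection, the guided flow is therefore
\[
Z'(u)=\Pi_K\,m(uZ(u),u^2),\qquad Z(0)=\xi\sim\mathcal N(0,I).
\]
We first work in $\R^{J+1}$, with integers $M,J\ge2$ chosen below. Take
independent coordinates $X_0\sim\mathrm{Bernoulli}(a)$ and
$X_j\sim M^j\,\mathrm{Bernoulli}(a/J)$ for $1\le j\le J$. Let
$K=\{z:z_j\le z_0\text{ for all }j\ge1\}$. Then $\mu(K^c)\le a$ and
$\mu(0)\ge1-2a$. With $\sigma$ the logistic function, the coordinates of the
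denoiser are
\[
m_0=\sigma\big(\logit a+uZ_0-u^2/2\big),\qquad
m_j=M^j\sigma\big(\logit(a/J)+M^juZ_j-M^{2j}u^2/2\big).
\]
The projection has coordinates $c$ and $\min\{m_j,c\}$, where
$c=m_0+\sum_{j\ge1}(m_j-c)_+$. Consequently every coordinate of $Z$ is
nondecreasing, $Z_0'\ge m_0$, and $Z_0'\ge m_j/2$ for every $j\ge1$.

Use the last bound on the interval $[M^{-j},M^{1-j}]$, together with
$Z_j\ge\xi_j$. These intervals have disjoint interiors. Since
$\sigma(\logit p+y)\ge pe^y/(1+pe^y)$, we obtain
\[
Z_0(1)-\xi_0\ \ge\
\frac{1}{1+(a/J)e^{M\max_j|\xi_j|}}\cdot
\frac a{2J}\sum_{j=1}^J\int_1^Me^{t\xi_j-t^2/2}dt .
\]
Let $J\to\infty$ with $M$ fixed. The first factor tends to $1$ in probability,
because $\max_j|\xi_j|$ is of order $\sqrt{\log J}$. The second tends to
$a(M-1)/2$ by the law of large numbers. Choosing first $M$ and then $J$ large,
we get $Z_0(1)>1+\log(1/a)$ with probability at least $1-2a$.

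On this event, $h(u)=Z_0(u)-u/2$ satisfies $h(1)>\log(1/a)$. Whenever $u\ge1$
and $h(u)>\log(1/a)$, we have $h'(u)\ge\sigma(\logit a+uh(u))-1/2>0$. So $h$
increases on $[1,\infty)$, and $c\ge m_0\to1$. The output therefore plays note
$0$, also after rounding to the nearest feasible roll, since switching this
note on never leaves $K$.

To obtain piano rolls, let $\Phi$ be the linear isometry that sends the $j$-th
basis vector, $0\le j\le J$, to $M^{-j}$ times the indicator of a block of
$M^{2j}$ positions, with disjoint blocks. Then $\Phi X$ is binary. For the
polyhedron $\{z:\Phi^\top z\in K\}$, the projected denoiser is $\Phi\Pi_Km$.
Thus $\Phi^\top Z$ follows the flow analyzed above.

(b) The coordinates evolve independently. In each of them, the posterior
log-odds $\ell_s=\log(1/3)+Y_s-s/2$ solves
$d\ell_s=\frac12\operatorname{sign}(\ell_s)\,ds+dW_s$. A Brownian motion with
drift $-1/2$ rises by $\log3$ with probability $1/3$, so $\ell$ reaches $0$
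with this probability. Tanaka's formula shows that $|\ell_s|\to\infty$. After a
visit to $0$, both signs of the limit are equally likely by symmetry. The note
is therefore played with probability $1/6$.
\end{proof}

\end{document}
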